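\documentclass[12pt]{article}
\usepackage[letterpaper, margin = 1in]{geometry}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}

\title{A Short Proof of the Uncertainty Principle\\ for Floquet Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Javeed's uncertainty principle is a lower bound for the variance of an
  unbiased estimate of a Floquet multiplier $\lambda$, made from $n$ cycles of
  a noisy periodic orbit. It was stated as a nested integral along the Floquet
  mode and derived by letting the number of cross sections tend to infinity.
  We show that the bound equals $\lambda^2\log(\lambda^{-2})/n$, and we prove
  it by applying $u \geq \log(1+u)$ to a sum, which then telescopes. The proof
  needs no formula for the variance of section returns and no continuum limit.
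  We also find that
  \begin{enumerate}
    \item[(a)] the bound holds for every finite set of sections, however they
    are spaced, and
    \item[(b)] for the linearized dynamics, it holds for simple real
    multipliers in any dimension, as Javeed conjectured, even if the whole
    path is observed.
  \end{enumerate}
\end{abstract}

\section{Introduction}

Let a planar vector field $f$ have a stable periodic orbit $\gamma$, with
period $\tau$ and nontrivial Floquet multiplier $\lambda$, where
$0 < |\lambda| < 1$. An observer records $n$ cycles of the weakly perturbed
system
\begin{align}\label{eq:em}
  dx = f(x)\,dt + g\,dw(t)
\end{align}
and forms an unbiased estimate $T$ of $\lambda$. Using a linear Gaussian model
for the deviations from $\gamma$, Javeed \cite{javeed} obtained the
uncertainty principle
\begin{align}\label{eq:up}
  \var(T) \geq \frac{1 - \lambda^2}{n}\int_0^{\tau}
  \frac{ds}{\phi(s)^2\int_0^{\tau} \phi(t + s)^{-2}\,dt}.
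\end{align}
Here $\phi$ is the linearized flow along the Floquet mode of $\lambda$. We
need only that it is continuous, never vanishes, and satisfies
$\phi(t+\tau)^2 = \lambda^2\phi(t)^2$.

The derivation in \cite{javeed}, which is the only one we know
of,\footnote{Javeed's dissertation \cite{thesis} is on a related subject. We
have not consulted its text.} solves a periodic autoregression, computes the
limiting variance on each cross section as a sum of products, and substitutes
these variances into the Fisher information. It then reindexes the result as a
nested Riemann sum and refines the sections. This note starts from a question
about the outcome:
\begin{quote}
  \textit{How much does one need to know about the flow in order to evaluate
  \eqref{eq:up}, or to prove it?}
\end{quote}
The multiplier turns out to be enough. Everything else cancels, and our proof
makes the cancellation happen before anything has to be computed.

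Like \cite{javeed}, we use the \emph{Cram\'er-Rao (CR) bound}
\cite[Chapter 2]{lc}. Suppose the data have a positive density $q_\theta$ that
is smooth in $\theta$, the statistic $T$ has finite variance, and
$\int q_\theta$ (twice) and $\int Tq_\theta$ (once) can be differentiated
under the integral sign. Then
\begin{align}\label{eq:cr}
  \var(T) \geq J I^{-1} J', \qquad
  J_k = \partial_{\theta_k}\E[T], \qquad
  I_{kl} = -\E\left[\partial^2_{\theta_k\theta_l}\log q_\theta\right],
\end{align}
whenever the information $I$ is finite and invertible. Primes denote
transposes.

The model, the idea of applying \eqref{eq:cr} to it, and the observation that
$I$ is diagonal are all taken from \cite{javeed}. The information of periodic
autoregressions was studied earlier by Pagano \cite{pagano}. Comparing
relative increments with a telescoping logarithm is a familiar device in least
squares theory (see, e.g., \cite{lw}). What we add is its use here, the closed
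form of \eqref{eq:up}, and the extension in Section~\ref{sec:hd}.

\section{Derivation of the Uncertainty Principle}

We work in the model of \cite{javeed}. The successive intersections of the
noisy orbit with $p$ cross sections form a periodic autoregressive process
(PAR),
\begin{align}\label{eq:par}
  x_i = \alpha_i x_{i-1} + \epsilon_i \quad (1 \leq i \leq np), \qquad
  \alpha_{i+p} = \alpha_i, \qquad \lambda = \alpha_1\cdots\alpha_p,
\end{align}
with independent $N(0,\sigma^2)$ innovations $\epsilon_i$ and parameter
$\theta = (\alpha_1,\ldots,\alpha_p)$. The initial point $x_0$ is a known
constant or, more generally, a Gaussian variable that is independent of the
innovations and whose law is held fixed as $\theta$ varies. The estimator
$T(x_0,\ldots,x_{np})$ is unbiased, and we may assume it has finite
variance.\footnote{The regularity needed for \eqref{eq:cr} is then automatic.
The log-likelihood ratio against the true $\theta$ is a quadratic form in the
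Gaussian vector $x$, with smooth coefficients that vanish at the true
$\theta$. For any $\delta > 0$, the ratio and its first two derivatives are
therefore bounded near the true $\theta$ by a multiple of $e^{\delta|x|^2}$,
which is square integrable for small $\delta$.}

In \cite{javeed}, the mean squares of the $x_i$ are replaced by their
long-time limits. Thus \eqref{eq:up} is an exact statement in
\emph{equilibrium}, meaning that $\E[x_i^2]$ has period $p$ at the true
$\theta$, and is a large-$n$ statement otherwise. We prove both. There are
three steps: we square \eqref{eq:par}, insert the result in the CR bound, and
evaluate the integral in \eqref{eq:up}.

\subsection{Mean Square of Returns}

Let $m_k$ be the mean square on Section $k$, averaged over the observed
cycles:
\begin{align*}
  m_k = \frac{1}{n}\sum_{j=0}^{n-1}\E\left[x_{jp+k}^2\right],
  \qquad 0 \leq k \leq p.
\end{align*}
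Since $\epsilon_i$ has mean zero and is independent of $x_{i-1}$, squaring
\eqref{eq:par} and averaging gives
\begin{align}\label{eq:m}
  m_k = \alpha_k^2\, m_{k-1} + \sigma^2, \qquad 1 \leq k \leq p.
\end{align}
We will not need to solve this recursion. All the $m_k$ are positive. (If
$m_0 = 0$, then $n = 1$ and $x_0 = 0$, so the data do not depend on $\alpha_1$
and no unbiased estimator exists.)

\subsection{Telescoping the CR Bound}

Up to a term free of $\theta$, the log-likelihood is
$-\sum_i (x_i - \alpha_ix_{i-1})^2/(2\sigma^2)$. Hence $I$ is diagonal, with
$I_{kk} = n\,m_{k-1}/\sigma^2$. Unbiasedness gives $J_k = \lambda/\alpha_k$.
Now apply \eqref{eq:cr}, followed by $u \geq \log(1+u)$ and \eqref{eq:m}:
\begin{align}\label{eq:key}
  \var(T)
  \geq \frac{\lambda^2}{n}\sum_{k=1}^p \frac{\sigma^2}{\alpha_k^2\, m_{k-1}}
  \geq \frac{\lambda^2}{n}\sum_{k=1}^p \log\frac{m_k}{\alpha_k^2\, m_{k-1}}
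  = \frac{\lambda^2}{n}\left(\log\frac{1}{\lambda^2}
    + \log\frac{m_p}{m_0}\right).
\end{align}
Because $n(m_p - m_0) = \E[x_{np}^2] - \E[x_0^2]$, the last logarithm is zero
in equilibrium, and it is positive if the process starts on the orbit
($x_0 = 0$).

\subsection{Evaluating the Integral}

Set $G(s) = \int_s^{s+\tau}\phi(t)^{-2}\,dt$. The relation
$\phi(t+\tau)^2 = \lambda^2\phi(t)^2$ gives
$\dot G = (\lambda^{-2} - 1)\phi^{-2}$ and $G(\tau) = \lambda^{-2}G(0)$, so
\begin{align}\label{eq:int}
  (1-\lambda^2)\int_0^\tau\frac{ds}{\phi(s)^2\,G(s)}
  = \lambda^2\int_0^\tau\frac{\dot G(s)}{G(s)}\,ds
  = \lambda^2\log\frac{1}{\lambda^2}.
\end{align}
Together, \eqref{eq:key} and \eqref{eq:int} are the main result. In
equilibrium, or when $x_0 = 0$, we have for every $p$ and $n$
\begin{align}\label{eq:main}
  \boxed{\var(T) \geq \frac{\lambda^2}{n}\log\frac{1}{\lambda^2}
  = \frac{1 - \lambda^2}{n}\int_0^{\tau}
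  \frac{ds}{\phi(s)^2\int_0^{\tau} \phi(t + s)^{-2}\,dt}.}
\end{align}
For any other start, let $\nu = \var(x_p \mid x_0) > 0$ be the variance
accumulated in one cycle. Then $m_p \geq \nu$ and
$m_0 \leq m_p + \E[x_0^2]/n$, so $\log(m_p/m_0) \geq -\E[x_0^2]/(n\nu)$.
Therefore \eqref{eq:main} holds once $\lambda^2\E[x_0^2]/(n^2\nu) = O(n^{-2})$
is subtracted from the bound. This completes the proof.

We add four comments on the statement.
\begin{itemize}
  \item Some correction for distant starts is unavoidable. For a constant
  $x_0 \neq 0$, the estimator $x_p/x_0$ is unbiased with variance $\nu/x_0^2$,
  which is small when $x_0$ is large.

  \item The innovations need not have equal variances. Replacing $\sigma$ by
  $\sigma_k$ on Section $k$ changes nothing in the proof. Unknown variances
  and unknown section means are covered too: freeze them at their true values,
  and $T$ is still unbiased in $\theta$.

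  \item Unbiasedness entered only through $J_k = \lambda/\alpha_k$ at the true
  $\theta$. If instead $\E[T] = b(\lambda)$, the bound is multiplied by
  $(db/d\lambda)^2$.

  \item The continuum limit of \cite{javeed} can be recovered afterwards. Let
  $u_k = \sigma^2/(\alpha_k^2m_{k-1})$. Since $\log(1+u) \geq u/(1+u)$, the
  second inequality in \eqref{eq:key} loses at most a factor
  $1 + \max_k u_k$. Take $\alpha_k^2 = \phi(k\tau/p)^2/\phi((k-1)\tau/p)^2$,
  and let $c > 0$ be the minimum of $\phi(t)^2/\phi(s)^2$ over
  $0 \leq t - s \leq \tau$. In equilibrium, iterating \eqref{eq:m} around one
  cycle gives $\alpha_k^2m_{k-1} \geq cp\sigma^2$. So $u_k \leq 1/(cp)$, and
  $JI^{-1}J'$ tends to the bound in \eqref{eq:main} as $p \to \infty$.
\end{itemize}

\subsection{Continuous Observation and Higher Dimensions}\label{sec:hd}

The proof above does not depend on this subsection. Here we show that the same
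cancellation applies when the whole path is observed, in any dimension $d$.
Linearizing \eqref{eq:em} about $\gamma$ gives
\begin{align}\label{eq:lin}
  d\xi = A(t)\xi\,dt + g\,dw, \qquad 0 \leq t \leq n\tau,
\end{align}
where $g \neq 0$, $w$ is a standard Wiener process in $\mathbb{R}^d$, and the
continuous $\tau$-periodic matrix $A(t) = Df|_{\gamma(t)}$ is the unknown
parameter. We make the same assumptions on $\xi(0)$ as on $x_0$. Let $\Phi$ be
the principal solution matrix of $\dot\xi = A\xi$, and let $\lambda$ be a
simple real eigenvalue of $\Phi(\tau)$ with $|\lambda| < 1$. Suppose $T$ is a
function of the path that has finite variance and is unbiased for this
multiplier at all periodic matrices near $A$.

First we isolate one coordinate. Choose a left eigenvector
$\ell'\Phi(\tau) = \lambda\ell'$ and put $\eta(t)' = \ell'\Phi(t)^{-1}$. It
solves the adjoint equation $\dot\eta' = -\eta'A$ and satisfies
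$\eta(t+\tau) = \eta(t)/\lambda$. Define
\begin{align*}
  v = \frac{\eta}{|\eta|}, \qquad a = -\frac{d}{dt}\log|\eta|, \qquad
  y = v'\xi.
\end{align*}
Then $a$ and $vv'$ are $\tau$-periodic, $\int_0^\tau a = \log|\lambda|$, and
$dy = ay\,dt + g\,dB$, where $B = \int v'\,dw$ is a scalar Wiener process. By
It\^o's formula, the averaged mean square
$m(s) = n^{-1}\sum_{j=0}^{n-1}\E[y(j\tau+s)^2]$ obeys the analogue of
\eqref{eq:m},
\begin{align}\label{eq:mc}
  \dot m = 2am + g^2, \qquad 0 \leq s \leq \tau.
\end{align}
We assume $m(0) > 0$, which is automatic if $n \geq 2$ or if $y$ is in
equilibrium. Then $m > 0$ on $[0,\tau]$.

Next, following Stein's idea of a hardest one-parameter subproblem
\cite{stein}, we replace $A$ by $A + \varepsilon h\,vv'$, where $h$ is a
continuous $\tau$-periodic scalar function.\footnote{This preserves the
trivial mode $\dot\gamma$. The product $\eta'\dot\gamma$ is constant, yet it
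is divided by $\lambda \neq 1$ over each period, so it is zero.} The new
adjoint equation is solved by $\eta(t)\exp(-\varepsilon\int_0^t h)$, so the
multiplier becomes $\lambda\exp(\varepsilon\int_0^\tau h)$. The drift changes
by $\varepsilon hyv$. By Girsanov's theorem \cite[Section 3.5]{ks}, which
applies under Novikov's condition $\E[e^{\varepsilon^2Q/2}] < \infty$, the
likelihood ratio is
\begin{align*}
  L_\varepsilon = e^{\varepsilon S - \varepsilon^2Q/2}, \qquad
  S = \frac{1}{g}\int_0^{n\tau} hy\,dB, \qquad
  Q = \frac{1}{g^2}\int_0^{n\tau} h^2y^2\,dt.
\end{align*}
The condition holds for small $\varepsilon$ by Jensen's inequality in $t$,
because $y(t)$ is Gaussian with bounded mean and variance. For small
$\delta > 0$, Cauchy-Schwarz then gives
$\E[e^{\pm\delta S}]^2 \leq \E[L_{\pm2\delta}]\,\E[e^{2\delta^2Q}] < \infty$.
Near $\varepsilon = 0$, the derivative $\partial_\varepsilon L_\varepsilon$ is
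thus dominated by the square-integrable variable $(|S| + Q)e^{\delta|S|/4}$.

We may therefore differentiate
$\E[TL_\varepsilon] = \lambda\exp(\varepsilon\int_0^\tau h)$ at zero, which
yields $\E[TS] = \lambda\int_0^\tau h$. Since $\E[S] = 0$ and
$\E[S^2] = \E[Q]$, Cauchy-Schwarz gives
\begin{align*}
  \var(T) \geq \frac{\lambda^2\left(\int_0^\tau h\right)^2}
  {n\,g^{-2}\int_0^\tau h^2m}.
\end{align*}
Finally, let $h \to g^2/m$ in $L^2[0,\tau]$ and use \eqref{eq:mc}:
\begin{align*}
  \var(T) \geq \frac{\lambda^2}{n}\int_0^\tau\frac{g^2}{m}
  = \frac{\lambda^2}{n}\int_0^\tau\left(\frac{\dot m}{m} - 2a\right)
  = \frac{\lambda^2}{n}\left(\log\frac{1}{\lambda^2}
    + \log\frac{m(\tau)}{m(0)}\right).
\end{align*}
This is \eqref{eq:key} again, and the last logarithm is handled as before,
with $y(j\tau)$ in place of $x_{jp}$. Identity \eqref{eq:int} applies to the
mode of any real multiplier. Hence \eqref{eq:main} holds for \eqref{eq:lin} in
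every dimension, which is the extension conjectured in \cite{javeed}.

\section{Numerical Validation}

Javeed evaluated the integral in \eqref{eq:up} numerically for a van der Pol
orbit and a Lorenz orbit. Those values give an independent check of
\eqref{eq:int}. Table~\ref{tbl:r} shows that the closed form reproduces all
three to the reported precision.

\begin{table}[ht]
  \caption{The closed form compared with the numerical integral, for
  $n = 100$. The last column is computed from $\lambda$ alone. The other
  numbers are from Table 1 of \cite{javeed}.}\label{tbl:r}
  \centering\small
  \begin{tabular}{l c | c c | c}
    Orbit & $\lambda$ & simulated std.\ of $\hat\lambda$
      & square root of \eqref{eq:up} & $\sqrt{\lambda^2\log(\lambda^{-2})/n}$\\
    \hline
    van der Pol & $\phantom{-}0.3854$ & 0.0541 & 0.0532 & 0.0532\\
    Lorenz      & $-0.6162$           & 0.0749 & 0.0606 & 0.0606\\
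    Lorenz      & $-0.0026$           & 0.0014 & 0.0009 & 0.0009
  \end{tabular}
\end{table}

\section{Concluding Remarks}

The proof rests on a balance between contraction and noise:
\begin{quote}
  \textit{Over one cycle the flow shrinks the mean square deviation by the
  factor $\lambda^2$, and in equilibrium the noise restores it. The relative
  increases that restore it must add up to at least $\log(\lambda^{-2})$, and
  the CR bound is $\lambda^2/n$ times their sum.}
\end{quote}
Two points about its scope are worth recording.
\begin{itemize}
  \item As in \cite{javeed}, the results concern linear Gaussian models of the
  motion near the orbit. We have not estimated the error in replacing
  \eqref{eq:em} by such a model. See \cite{hm} for a small-noise expansion of
  the return map.

  \item It was noted in \cite{javeed} that neither the noise amplitude nor the
  sampling rate appears in the bound. By \eqref{eq:int}, the period and the
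  distribution of contraction around the orbit drop out as well. Every orbit
  has the bound that one would get from an Ornstein-Uhlenbeck process with the
  same contraction per cycle.
\end{itemize}

\end{document}
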